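# Counting the octaves of the margin distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margin pursuit (Holland, 2018) penalizes margins that are too large as well as margins that are too small, on the premise that a concentrated margin distribution generalizes better. We ask what concentration is worth for linear classifiers when nothing is assumed about the inputs. Let $J$ be the number of octaves $[\gamma,2\gamma]$ needed to hold the training margins, with an allowance for outliers. We prove that $J$ replaces the logarithmic factor in the Vapnik–Chervonenkis bound. This holds for every distribution, for all linear classifiers at once, at any level of training error, and however far apart the octaves are. A matching lower bound holds for every placement of the octaves. As a consequence, a convex surrogate loss certifies the error of all linear classifiers at rate $d/n$ if and only if it penalizes overconfidence.

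## 1 Introduction

A learner that has chosen a classifier also holds a list of $n$ numbers, its margins on the training sample. How much this list says about off-sample error is an old question. Breiman [4] showed that the smallest margin is a poor summary, and Reyzin and Schapire [19] argued for looking at the whole distribution. Later algorithms shape that distribution directly [6, 22].

The margin pursuit algorithm of Holland [12] takes this idea furthest. It draws all margins toward a prescribed level, so it charges for correct predictions that are overconfident. Standard margin bounds give no reason to do so, since they see only the lower tail. They also need a bound on the inputs, which margin pursuit was designed to avoid. This leads to our question.

> With no assumption on the inputs, does a linear classifier with concentrated training margins generalize better than one with dispersed margins? If so, what is the right measure of concentration?

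**Our contributions.** The answer is yes, and the measure is the number of octaves that the margins occupy.

- This number can be put in place of the logarithm in the optimal VC deviation bound. It is never of larger order than that logarithm, and it can equal one (Theorem 3).
- The resulting bound is tight in the sample size, dimension, training error and number of octaves. It is also nearly tight for each individual margin histogram (Theorem 5 and Remark 6).
- The margin pursuit objective gives an error certificate with no logarithm and no assumptions. No monotone surrogate does (Corollary 7 and Proposition 9).

## 2 Problem introduction

We first review the available bounds and then define our statistic. The data are $n$ independent copies $(x_i,y_i)$ of a pair $(x,y)\in\mathbb R^d\times\{-1,1\}$ with arbitrary law. The margins of $w\in\mathbb R^d$ are $m_i(w)=y_i\langle w,x_i\rangle$. Counting a zero margin as an error, we write
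$$R(w)=\mathbb P\{y\langle w,x\rangle\le0\},\qquad \widehat R(w)=\tfrac1n\,|\{i:m_i(w)\le0\}|.$$

### 2.1 Related work

The benchmark is the relative deviation bound for VC classes, in the sharp form due to Li, Long and Srinivasan [17]; see also [9, Theorem 1]. Fix $k\ge0$. With probability at least $1-\delta$, every $w$ with at most $k$ training errors satisfies
$$|R(w)-\widehat R(w)|\le C\,\frac{\sqrt{k\Lambda}+\Lambda}{n},\qquad \Lambda=d\log\Big(2+\frac n{k+d}\Big)+\log\frac1\delta. \tag{1}$$

The logarithm cannot be dropped in general [1, 9]. It has been removed for particular algorithms, such as the hard-margin SVM [3], and for particular input laws, such as isotropic log-concave ones [2]. It can also be traded for disagreement coefficients, compression sizes or local entropies [7, 8, 23]. None of these can be read from the margins of a given classifier.

For inputs and weights in the unit ball, Larsen and Schalburg [16] found the optimal bound in terms of the fraction of margins below a level. Garg and Roth [6] and Kabán and Durrant [15] use all the normalized margins, and their bounds reward large ones. These results rely on Euclidean normalization. They are incomparable with ours, which depends on $d$ but on no norm. Holland [12] allows unbounded inputs, but assumes a compact parameter set, strong convexity and sub-Gaussian gradients. That analysis does not isolate the effect of penalizing overconfidence.

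Our proofs borrow several ideas. Lemma 10 is a finite form of Nikishin's factorization argument [18]. Lemma 11 uses a recursion over subsamples in the spirit of Hanneke [8], and is related to the theorem of Hayakawa, Lyons and Oberhauser [11] that random polytopes contain shrunken floating bodies. Lemma 12 counts objects by their chance of surviving a random sample, as Clarkson and Shor do [5]. The lower bound adapts the under-sampled atoms of [1, 9].

### 2.2 Proposed statistic

An *octave* is an interval $[\gamma,2\gamma]$ with $\gamma>0$. A *dyadic octave* is an interval $[2^b,2^{b+1})$ with $b\in\mathbb Z$.

**Definition 1.** For $k\ge0$, the *octave number* $J_k(w)$ is the least integer $J\ge1$ such that some $J$ octaves together contain all but at most $2^J(k+d)$ of the margins $m_1(w),\dots,m_n(w)$.

*Remark 2 (Basic properties).* The octave number is unchanged by positive rescaling of $w$ and by linear changes of coordinates. The dyadic histogram of the margins determines it up to a factor of two. Declaring every margin an outlier gives
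$$J_k(w)\le\big\lceil\log_2\big(2+n/(k+d)\big)\big\rceil,$$
which has the order of the logarithm in (1).

## 3 Theoretical analysis

**Notation.** We write $[N]=\{1,\dots,N\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Proofs are in Section 6.

**Octaves and generalization.** Our main result refines (1).

**Theorem 3.** *Fix any distribution, any $k\ge0$ and any $\delta\in(0,1)$. With probability at least $1-\delta$, every $w\in\mathbb R^d$ with at most $k$ training errors satisfies*
$$|R(w)-\widehat R(w)|\le C\,\frac{\sqrt{k\Lambda(w)}+\Lambda(w)}{n},\qquad \Lambda(w)=d\,J_k(w)+\log\frac1\delta .$$

*Remark 4 (Interpretation).* A classifier with no training errors has risk $O((dJ_0(w)+\log(1/\delta))/n)$. The octaves may be chosen after seeing the data, and the gaps between them cost nothing. The parameter $k$ counts only mistakes. Correct predictions outside the octaves, however close to zero or however large, enter only through the logarithm of their number.

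**Optimality.** The next result hides a hard problem inside any prescribed margin distribution.

**Theorem 5.** *Let $d\ge4$, $k\ge0$ and $J\ge1$ be integers with $2^{J+1}(k+d)\le n$. Fix any $J$ distinct dyadic octaves and any law $\nu$ on $(0,\infty)$. There are a finite set $\mathcal W\subset\mathbb R^d$ and a linearly separable distribution $(1-\pi)P_0+\pi P_1$, with $\pi\le2^{(J+1)/2}(k+d)/n$, such that:*

1. *Under $P_0$, all $w\in\mathcal W$ have the same margin, and its law is $\nu$. Under $P_1$, the absolute margin of each $w\in\mathcal W$ lies in the chosen octaves.*
2. *With probability at least $1/14$, some $w\in\mathcal W$ has at most $k$ training errors and*
$$R(w)-\widehat R(w)\ge c\,\frac{\sqrt{kdJ}+dJ}{n}.$$

*Remark 6 (Tightness for a given histogram).* If $\nu$ is supported on the chosen octaves, the classifier in part 2 has $J_k(w)\le J$. So Theorem 3 is tight at constant confidence.

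Now take any $\nu$, and define $J_k(\nu)$ as in Definition 1 with $n\nu$ in place of the counts. Let $J'$ be the largest integer such that $J'$ dyadic octaves each have mass at least $2^{J'+1}(k+d)/n$. If $J'\ge1$, apply Theorem 5 to these octaves. The margin law of the bad classifier then agrees with $\nu$ on every dyadic octave, up to a factor $1\pm2^{-(J'+1)/2}$.

Suppose $\nu$ charges $N_\nu$ dyadic octaves. All but at most $J'$ of them have mass below $2^{J'+2}(k+d)/n$, so
$$J_k(\nu)\le J'+2+\lceil\log_2N_\nu\rceil .$$
The two bounds therefore match for each histogram, up to an additive term in $J$ that is doubly logarithmic in the ratio of the largest to the smallest positive margin.

**Consequences for margin pursuit.** For a level $\gamma>0$ and a scale $s>0$, Holland's objective is
$$Q(w)=\frac{s^2}n\sum_{i=1}^n\rho\Big(\frac{\gamma-m_i(w)}s\Big),\qquad \rho(u)=\begin{cases}u^2/2-u^4/24,&|u|\le\sqrt2,\\ \tfrac{2\sqrt2}3|u|-\tfrac12,&|u|>\sqrt2.\end{cases}$$
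Write $\overline Q(w)=Q(w)/Q(0)$.

**Corollary 7.** *For all $w,s,\gamma$ and $k$,*
$$\widehat R(w)\le\overline Q(w),\qquad J_k(w)\le\Big\lceil\log_2\Big(2+\frac{9n\overline Q(w)}{k+d}\Big)\Big\rceil .$$
*Moreover, fix $\epsilon\in(0,1]$. With probability at least $1-\delta$, simultaneously for all $w,s,\gamma$,*
$$R(w)\le\widehat R(w)+\epsilon\,\overline Q(w)+C\,\frac{d+\log(1/\delta)}{\epsilon n}. \tag{2}$$

*Remark 8 (Scope).* Inequality (2) covers every iterate of margin pursuit, with any step sizes, stopping rule and data-driven scale. For fixed $s$ and $\gamma$, integrating over $\delta$ shows that a minimizer $\widehat w$ of $Q$ satisfies
$$\mathbb E R(\widehat w)\le(1+\epsilon)\inf_w\mathbb E\,\overline Q(w)+\frac{Cd}{\epsilon n}$$
under every distribution.

The penalty on overconfidence is exactly what makes a certificate like (2) possible.

**Proposition 9.** *Let $\varphi:\mathbb R\to[0,\infty)$ be convex, with $\varphi(0)=1$ and $\inf_{u>0}\varphi(u)=0$. The following are equivalent.*

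1. *$\varphi(u)\to\infty$ as $u\to+\infty$.*
2. *There is $C_\varphi<\infty$ such that, for all $n,d,\delta$ and all distributions, with probability at least $1-\delta$ every $w$ satisfies*
$$R(w)\le C_\varphi\Big(\frac1n\sum_{i=1}^n\varphi(m_i(w))+\frac{d+\log(1/\delta)}n\Big).$$

In particular, the second property fails for the hinge, logistic and exponential losses.

## 4 Analysis of examples

We illustrate the results on classifiers that make no training errors and whose margins follow a fixed law $\nu$. The table gives orders of magnitude as $n/d\to\infty$, for $d\ge4$ and constant confidence. Upper bounds come from Theorem 3 and lower bounds from Remark 6.

| Margin law | Octave number | Worst-case risk |
|---|---|---|
| Uniform on $[1,2]$ | $1$ | $d/n$ |
| Equal atoms at $1$ and any $H>0$ | at most $2$ | $d/n$ |
| One plus a standard exponential | $\log\log(n/d)$ | $(d/n)\log\log(n/d)$ |
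| Pareto on $[1,\infty)$, any fixed exponent | $\log(n/d)$ | $(d/n)\log(n/d)$ |

For the last two rows, note that $[2^b,2^{b+1})$ has mass of order $e^{-2^b}$ under the exponential law, and geometrically decaying mass under the Pareto law.

**The upper tail matters.** The first, third and fourth laws all have smallest margin one. Their three different rates come from the overconfident predictions.

**Small variance is not enough.** Apply Theorem 5 with $k=0$, with $\nu$ the point mass at one, and with the dyadic octaves that make up $[1,2^J)$. By Markov's inequality, with probability at least $27/28$ at most $C2^Jd$ sample points come from $P_1$. Thus, with probability at least $1/28$, the bad classifier exists and satisfies $n^{-1}\sum_i(m_i-1)^2\le C8^Jd/n$. Take $8^J\asymp\sqrt{n/d}$. The mean margin tends to one and the margin variance tends to zero, yet the risk has order $(d/n)\log(n/d)$.

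## 5 Concluding remarks

Concentration of the margins has a precise worst-case value for linear classifiers: it reduces the logarithm in the VC bound to the number of occupied octaves. This supports the two-sided design of margin pursuit without any condition on the inputs.

The results concern what the margins certify. They do not say that margin pursuit has lower risk than every method based on a monotone loss, and our constants are far from practical. We leave open whether the term $\log_2N_\nu$ in Remark 6 reflects a real loss for histograms spread thinly over very many octaves.

## 6 Technical appendix

### 6.1 Preliminaries

Throughout, $V$ is a linear subspace of $\mathbb R^N$, and $\{|v|>a\}$ means $\{i:|v_i|>a\}$. For $A\subset[N]$, put $V_A=\{v\mathbf 1_A:v\in V\}$. Dimension bounds $d$ and $D$ are at least one. We use the following standard facts.

- **(F1)** If $\dim V\le d$ and $a$ is fixed, the sets $\{v>a\}$, $v\in V$, form a class of VC dimension at most $d$ [21], as do their complements. By Sauer's lemma, they have at most $\lambda^{-d}e^{\lambda m}$ traces on $m$ points, for each $\lambda\in(0,1]$.
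- **(F2)** A family of subsets of an $m$-set with VC dimension at most $d$, whose pairwise symmetric differences have size at least $\epsilon m$, has at most $e(d+1)(2e/\epsilon)^d$ members, for $0<\epsilon\le1$ [10].
- **(F3)** For $0<\theta\le1$, the unit ball of a seminorm on $\mathbb R^d$ splits into at most $(5/\theta)^d$ cells of diameter at most $\theta$. By John's theorem, some $d\times d$ matrix $A$ satisfies $|Av|_2\le\|v\|\le\sqrt d\,|Av|_2$.
- **(F4)** Let $Y$ be a finite set of vectors of Euclidean norm at most $r$, with covering numbers $\mathcal N(u)$. For independent uniform signs $\sigma$, with probability at least $1-2e^{-t}$ we have $\max_{z\in Y}|\langle\sigma,z\rangle|\le C\int_0^r\sqrt{\log(2\mathcal N(u))}\,du+Cr\sqrt t$ [20, Theorem 8.1.6].
- **(F5)** For binomial $Z$, each of the events $Z\ge\lfloor\mathbb EZ\rfloor$ and $Z\le\lceil\mathbb EZ\rceil$ has probability at least $1/2$ [14]. Multinomial counts are negatively associated [13].

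For $S\subset[N]$, define
$$K_S=\{v\in V:|v_i|\le1\text{ for all }i\in S\},\qquad \chi(S)=\max_{v\in K_S}|\{|v|>2\}|.$$
The set $K_S$ is the unit ball of a seminorm. Its symmetry is where two-sided control of the margins enters. Let $S_p$ denote a random set that contains each index independently with probability $p$.

**Lemma 10.** *Suppose $\chi(S)\le q$, and let $L\ge1$ be an integer. There is a set $T$ with $|T|\le2q$ such that $|\{|v|>2L\}\setminus T|\le2q/L$ for all $v\in K_S$.*

*Proof.* Choose $v^1,\dots,v^L\in K_S$ in turn, each maximizing the number of indices of $\{|v^j|>2L\}$ not yet covered. Let $T$ be the union of these sets.

For random signs, $u=L^{-1}\sum_j\sigma_jv^j$ lies in $K_S$. If $|v_i^j|>2L$, then whatever the other signs are, one value of $\sigma_j$ gives $|u_i|>2$. Hence $|T|/2\le\mathbb E|\{|u|>2\}|\le q$.

For any $v\in K_S$, the size of $\{|v|>2L\}\setminus T$ is at most each of the $L$ greedy increments, and so at most $|T|/L$. ∎

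**Lemma 11.** *There is an absolute constant $C_0\ge1$ such that, if $\dim V\le D\le r$ and $0<p\le1/2$, then $\mathbb P\{\chi(S_p)>C_0r/p\}\le e^{-r}$.*

*Proof.* Let $\Gamma$ be the supremum of $\|\chi(S_{1/2})\|_{L^r}$ over all subspaces of dimension at most $D$ of all $\mathbb R^{N'}$ with $N'\le N$. Then $\Gamma\le N$. The next two steps apply to every such subspace.

*Step 1: $\|\chi(S_p)\|_{L^r}\le\Gamma/p$.* Obtain $S=S_p$ by keeping each element of $U=S_{2p}$ with probability $1/2$. Choose $v$ attaining $\chi(S)$, as a function of $S$ alone. The set $\{|v|>2\}$ misses $S$. Given $S$, each of its elements lies in $U$ with probability $p/(1-p)\ge p$. Therefore
$$p\,\chi(S)\le\mathbb E[\chi^U(S)\mid S],$$
where $\chi^U$ is computed for the restriction of $V$ to $U$. Given $U$, the $L^r$ norm of $\chi^U(S)$ is at most $\Gamma$. Jensen's inequality gives the claim.

*Step 2: a recursion for $\Gamma$.* Write $S_{1/2}=S\cup S'$, where $S$ and $S'$ are independent with densities $1/4$ and $1/3$. Condition on $S$. Put $q=\chi(S)$ and $L=416$, and take $T$ from Lemma 10. Split $K_S$ into at most $(20L)^D$ cells of diameter at most $1/(4L)$, and pick a representative $v^0$ in each.

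Let $\mathcal G$ consist of the sets $W(v^0)=\{|v^0|>3/2\}\setminus T$ and the sets $\{|v|>2\}\cap T$ for $v\in V$. Applying (F1) with $\lambda=1/L$ to each of the two tails gives
$$\log|\mathcal G|\le2D\log(40L)+4q/L.$$

For a fixed set $G$ we have $\mathbb E e^{-|G\cap S'|}=(2/3+1/(3e))^{|G|}\le e^{-|G|/5}$. So the variable $Y=\max_{G\in\mathcal G}(|G|/5-|G\cap S'|)$ satisfies $\mathbb E[e^Y\mid S]\le|\mathcal G|$. Consequently $\xi=(Y-\log|\mathcal G|)_+$ satisfies $\mathbb P\{\xi>t\}\le e^{-t}$, and $\|\xi\|_{L^r}\le r$.

Take $v\in K_{S\cup S'}$, with representative $v^0$, and set
$$E=\{|v|>2\},\qquad W=W(v^0),\qquad F=\{|v-v^0|>1/2\}\setminus T.$$
Since $4L(v-v^0)\in K_S$, we have $|F|\le2q/L$. Also $E\setminus T\subset W\cup F$ and $W\cap S'\subset F$, while $E$ misses $S'$. Thus $|E\cap T|\le5Y$ and $|W|\le5Y+5|F|$. Adding up,
$$\chi(S\cup S')\le10Y+12q/L\le52q/L+20D\log(40L)+10\xi .$$

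Step 1 gives $\|q\|_{L^r}\le4\Gamma$. Taking norms and then the supremum over subspaces yields $\Gamma\le\Gamma/2+Cr$, so $\Gamma\le Cr$. Step 1 and Markov's inequality for the $r$th moment finish the proof. ∎

Let $\mathcal B(a,M)=\{v\in V:|\{|v|>a\}|\le M\}$, and put $C_1=8C_0$.

**Lemma 12.** *Suppose $\dim V\le D\le M$.*

1. *For any finite list of vectors in $\mathcal B(1,M)$, there is $S$ with $\chi(S)\le C_1M$ such that $K_S$ contains at least a fraction $e^{-2D}$ of the list.*
2. *For $0<\theta\le1$, the set $\mathcal B(1,M)$ is covered by at most $(5e^2/\theta)^D$ translates of $\mathcal B(2\theta,C_1M)$.*
3. *Let $N=2n$, and let $S$ be a uniform $n$-subset. With probability at least $1-2e^{-M}$, every $v\in V$ with $|\{|v|>1\}\cap S|\le M$ lies in $\mathcal B(2,C_1M)$.*

*Proof.* (1) Take $p=D/(2M)$. Each listed vector lies in $K_{S_p}$ with probability at least $(1-p)^M\ge e^{-D}$. By Lemma 11 with $r=2D$, the event $\chi(S_p)>C_1M$ has probability at most $e^{-2D}$. Average over the list and use $e^{-D}-e^{-2D}\ge e^{-2D}$.

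(2) Consider a finite subset of $\mathcal B(1,M)$ whose pairwise differences lie outside $\mathcal B(2\theta,C_1M)$, and take $S$ from part 1. Since $\theta K_S\subset\mathcal B(2\theta,C_1M)$, each cell of $K_S$ from (F3) contains at most one of its members. The subset therefore has at most $(5e^2/\theta)^D$ members. A maximal such subset provides the centers.

(3) Call a set, of any size, *bad* if the conclusion fails for it. If $S_{1/2}$ is bad, fix a witness $v$ and delete each element of the set with probability $1/2$. With probability at least $2^{-M}$, the resulting set $S_{1/4}$ has $v\in K_{S_{1/4}}$, and hence $\chi(S_{1/4})>C_1M$. Lemma 11 with $r=2M$ gives
$$\mathbb P\{S_{1/2}\text{ is bad}\}\le2^Me^{-2M}\le e^{-M}.$$
Subsets of bad sets are bad, so the probability that a uniform $j$-subset is bad is non-increasing in $j$. Since $\mathbb P\{|S_{1/2}|\le n\}\ge1/2$, the claim follows. ∎

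The next lemma explains why the gaps between octaves cost nothing.

**Lemma 13.** *Let $\|\cdot\|_1,\dots,\|\cdot\|_J$ be seminorms on a space of dimension at most $d$, and let $0<\theta\le1$. Consider the pairs $(v,\gamma)$ with $\gamma\in(0,\infty)^J$ and $\|v\|_j\le\gamma_j$ for all $j$. They split into at most*
$$2^{Jd}\,(12ed^4/\theta)^J\,(20/\theta)^d$$
*classes, such that any two pairs in a class satisfy $\|v/\gamma_j-v'/\gamma_j'\|_j\le\theta$ for all $j$.*

*Proof.* Pass to the quotient by the common kernel and identify it with $\mathbb R^d$, decreasing $d$ if necessary. The zero-dimensional case is trivial. Take matrices $A_j$ from (F3), and stack the matrices $A_j/\gamma_j$ into a $Jd\times d$ matrix $A_\gamma$ of rank $d$. Let $B_\gamma$ be a $d\times d$ submatrix of largest absolute determinant. By Cramer's rule, the entries of $G_\gamma=A_\gamma B_\gamma^{-1}$ lie in $[-1,1]$.

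First group the vectors $\gamma$ by the choice of rows, in at most $2^{Jd}$ ways. Within a group, each entry of $G_\gamma$ is a fixed constant times a fixed ratio $\gamma_l/\gamma_j$.

Next compare every entry with every multiple of $\theta'=\theta/(4d^2)$ in $[-1,1]$. These comparisons are at most $H=12Jd^4/\theta$ homogeneous linear inequalities in $\gamma\in\mathbb R^J$. By (F1) with $\lambda=J/H$, they have at most $(eH/J)^J$ outcomes. Refine the groups by outcome, and fix a reference $\gamma^0$ in each. The entries of $G_\gamma$ and $G_{\gamma^0}$ then differ by at most $\theta'$.

Given $(v,\gamma)$, put $z=B_\gamma v$ and $v^0=B_{\gamma^0}^{-1}z$. Then $|z|_\infty\le1$ and $A_\gamma v-A_{\gamma^0}v^0=(G_\gamma-G_{\gamma^0})z$. Hence
$$\|v/\gamma_j-v^0/\gamma_j^0\|_j\le\sqrt d\cdot\sqrt d\cdot d\,\theta'=\theta/4\qquad\text{for all }j.$$
In particular, $v^0$ lies in the ball of radius $2$ of the single norm $\max_j\|\cdot\|_j/\gamma_j^0$. Split this ball into at most $(20/\theta)^d$ cells of diameter at most $\theta/2$, and refine by the cell of $v^0$. The triangle inequality completes the proof. ∎

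### 6.2 Proofs of results in the main text

The proof of Theorem 3 has two stages. The first assigns most points of a double sample to their octaves, at entropy cost $O(d)$ per octave. The second uses this assignment to refine all octaves together. Refining them one at a time would cost $J^2d$ instead of $Jd$.

**Lemma 14 (Assigning octaves).** *Let $N=2n$, $\dim V\le d$, $t\ge1$ and $M\ge9Jd+t$. There is a family $\mathcal T$ of at most $e^{8Jd}$ maps $\tau:[2n]\to[J]$, depending only on $V$, $J$ and $M$, such that the following holds with probability at least $1-e^{-t}$ over a uniform $n$-subset $S$.*

*Suppose $v\in V$ and $\gamma_1\ge\dots\ge\gamma_J>0$ satisfy $v_i\in\bigcup_j[\gamma_j,2\gamma_j]$ for all but $M$ indices $i\in S$. Then some $\tau\in\mathcal T$ has $v_i/\gamma_{\tau(i)}\in[1/4,4]$ for all but $C^JM$ indices $i\in[2n]$.*

*Proof.* Put $M_j=(2C_1^2)^{j-1}M$. We build a tree of subsets whose root, at level $1$, is $[2n]$.

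At a node $A$ of level $j\le J$, apply Lemma 12(2) to $V_A$ with $\theta=1/32$, and rescale by $4$. This gives at most $H=(160e^2)^d$ centers with the following property. Any $u\in V_A$ with $|\{|u|>4\}|\le C_1M_j$ is within $1/4$ of some center on all but $C_1^2M_j$ coordinates. For each center $z$, give $A$ the child $\{i\in A:z_i\le1/2\}$.

Each path $A_1\supset\dots\supset A_{J+1}$ defines a map $\tau(i)=\max\{j\le J:i\in A_j\}$. There are at most $H^J\le e^{8Jd}$ paths and at most $2H^J$ nodes.

Require the conclusion of Lemma 12(3) for $(V_A,M_j)$ at each node $A$ of level $j\le J$, and for $(\operatorname{span}\mathbf 1_A,M_{J+1})$ at each leaf $A$. This fails with probability at most $4H^Je^{-M}\le e^{-t}$.

Given $v$ and $\gamma$, we construct a path along which
$$v_i\in\bigcup_{l\ge j}[\gamma_l,2\gamma_l]\quad\text{for all but }M_j\text{ indices }i\in S\cap A_j. \tag{3}$$
For $j=1$ this is the hypothesis. Suppose it holds for some $j\le J$. Then $|v_i|\le2\gamma_j$ on all but $M_j$ points of $S\cap A_j$, and so $|v_i|\le4\gamma_j$ on all but $C_1M_j$ points of $A_j$.

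Choose a center for $v\mathbf 1_{A_j}/\gamma_j$, and let $A_{j+1}$ be the corresponding child. With at most $C_1^2M_j$ exceptions, we have $v_i\le3\gamma_j/4$ on $A_{j+1}$ and $v_i>\gamma_j/4$ on $A_j\setminus A_{j+1}$. The first inequality gives (3) for $j+1$. The second shows that $v_i/\gamma_j\in[1/4,4]$ on all but $M_{j+1}$ points of $A_j\setminus A_{j+1}$.

At level $J+1$, property (3) says that $|S\cap A_{J+1}|\le M_{J+1}$. Applying the leaf condition to $3\cdot\mathbf 1_{A_{J+1}}$ gives $|A_{J+1}|\le C_1M_{J+1}$. The total number of exceptions is at most $(J+C_1)M_{J+1}\le C^JM$. ∎

**Lemma 15 (Packing error sets).** *Let $\dim V\le d$, $M\ge Jd$ and $\tau:[N]\to[J]$. Let $\mathcal E(\tau,M)$ be the family of sets $\{v\le0\}$, taken over those $v\in V$ for which some $\gamma\in(0,\infty)^J$ has $v_i/\gamma_{\tau(i)}\in[1/4,4]$ for all but $M$ indices. For $0<\epsilon\le1$, any subfamily whose pairwise symmetric differences have size above $\epsilon M$ has at most $e^{CJd}\epsilon^{-3d}$ members.*

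*Proof.* Let $I_j=\tau^{-1}(j)$. For each set in the subfamily, fix a pair $(v,\gamma)$ and put $\tilde v_i=v_i/(4\gamma_{\tau(i)})$. These vectors lie in $\widetilde V=\bigoplus_jV_{I_j}$, which has dimension at most $Jd$. Each has all but $M$ of its coordinates in $[1/16,1]$.

Apply Lemma 12(1) in $\widetilde V$. At the cost of a factor $e^{2Jd}$, we may assume that all the $\tilde v$ lie in one set $K_S\subset\widetilde V$ with $\chi(S)\le q:=C_1M$.

Set $L=\lceil8C_1/\epsilon\rceil$ if $\epsilon\ge1/d$, and $L=d$ otherwise. In both cases $L\le C\min(d,1/\epsilon)$. Apply Lemma 13 to the seminorms $\|v\|_j=\max_{i\in S\cap I_j}|v_i|$ on $V$ (zero if $S\cap I_j$ is empty), with scales $4\gamma_j$ and $\theta=1/(64L)$. The number of classes is at most
$$2^{Jd}(Cd^5)^J(C/\epsilon)^d\le e^{CJd}\epsilon^{-d}.$$

Fix one class and one member $\tilde v^0$ of it. For each member $\tilde v$, the vector $u=64L(\tilde v-\tilde v^0)$ lies in $K_S$. We claim that there is a set $T$ with
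$$|T|\le CJM/\epsilon,\qquad|\{|u|>2L\}\setminus T|\le\epsilon M/4\quad\text{for all these }u. \tag{4}$$

If $\epsilon\ge1/d$, this is Lemma 10. Suppose instead that $\epsilon<1/d$. For each $j$, the finitely many vectors $u\mathbf 1_{I_j}$ span a space of dimension at most $d$. Choose among them a basis of maximal volume, so that each of them is a combination of the basis with coefficients in $[-1,1]$. Let $T$ be the set where some basis vector, for some $j$, exceeds $2$ in absolute value. Then $|T|\le Jdq\le CJM/\epsilon$, and $|u_i|\le2d=2L$ outside $T$. This proves (4).

Let $U=T\cup\{\tilde v^0<1/16\}$, so that $|U|\le CJM/\epsilon$. If $v_i\le0$ and $i\notin U$, then $|u_i|\ge4L$. By (4), each error set in the class has at most $\epsilon M/4$ points outside $U$. The traces on $U$ therefore differ pairwise in more than $\epsilon M/2$ points.

These traces come from sign patterns of $V$, so they have VC dimension at most $d$. By (F2), the class has at most $(CJ/\epsilon^2)^d$ members. Multiplying the three factors gives the result. ∎

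**Proof of Theorem 3.** Fix $J\ge1$ and $t\ge1$, and put $\Lambda=Jd+t$. Call $w$ *admissible* for a sample if it makes at most $k$ errors and $J_k(w)\le J$. The events below are projections of Borel sets, and hence universally measurable.

Draw $2n$ points. Match them uniformly at random into $n$ pairs, and use independent signs $\sigma$ to put one point of each pair into $S$. The points in $S$ and those outside it form two independent samples of size $n$. Condition on the $2n$ points, and let $V\subset\mathbb R^{2n}$ be the space of margin vectors.

Apply Lemma 14 with $M=9\cdot2^J(k+\Lambda)$. With probability at least $1-e^{-t}$, the error set of every $w$ admissible for $S$ belongs to
$$\mathcal E=\bigcup_{\tau\in\mathcal T}\mathcal E(\tau,M'),\qquad M'=C^J(k+\Lambda).$$
This family depends on neither the matching nor the signs.

Let $a\ge k+\Lambda$ and $0<\epsilon\le1$. Since $\epsilon a\ge\epsilon C^{-J}M'$, Lemma 15 shows that a subfamily of $\mathcal E$ with pairwise distances above $\epsilon a$ has at most
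$$e^{8Jd}\,e^{CJd}\,(C^J/\epsilon)^{3d}\le e^{CJd}\epsilon^{-3d} \tag{5}$$
members.

Condition also on the matching. We can write
$$\Delta(E):=|E\setminus S|-|E\cap S|=\langle\sigma,z^E\rangle,$$
where $z^E$ lists the differences of $\mathbf 1_E$ across the pairs. We have $|z^E|_2^2\le|E|$ and $|z^E-z^{E'}|_2^2\le2|E\triangle E'|$.

Put $a_l=2^l(k+\Lambda)$ for $l\ge0$. Apply (F4), with (5) and confidence parameter $t+l$, to the sets of size at most $a_l$. With probability at least $1-4e^{-t}$, for every $l\ge0$,
$$|\Delta(E)|\le C\sqrt{a_l(\Lambda+l)}\qquad\text{for all }E\in\mathcal E\text{ with }|E|\le a_l. \tag{6}$$

Suppose $E\in\mathcal E$ and $|E\cap S|\le k$. Take the least $l$ with $|E|\le a_l$. If $l\ge1$, then
$$\Delta(E)=|E|-2|E\cap S|>(2^{l-1}-2)(k+\Lambda),$$
whereas the right side of (6) is at most $C\sqrt{2^l(1+l)}\,(k+\Lambda)$. So $l$ is bounded by an absolute constant, and
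$$|\Delta(E)|\le\Delta_0:=C\sqrt{(k+\Lambda)\Lambda}.$$
With probability at least $1-5e^{-t}$, then, every $w$ admissible for the first sample has error counts on the two samples that differ by at most $\Delta_0$.

Now suppose the first sample has an admissible $w$ with $n|R(w)-\widehat R(w)|>\Delta_0+1$. By (F5), the two error counts of this $w$ differ by more than $\Delta_0$ with conditional probability at least $1/2$. So such a $w$ exists with probability at most $10e^{-t}$.

Take $t=J+\log(10/\delta)$ and sum over $J\ge1$. The total failure probability is at most $\delta$, and $\Lambda\le C(Jd+\log(1/\delta))$. ∎

**Proof of Theorem 5.** *Construction.* Let $r=\lceil J/10\rceil$. From the exponents of the chosen octaves, select $b_1<\dots<b_r$ with gaps of at least $10$. Put $\alpha_j=(1.5\cdot2^{b_j})^{1/2}$, so that $\alpha_{j-1}\le\alpha_j/32$. Let $Z$ be the set of the $u=2^{r-1}$ subset sums of $\alpha_2,\dots,\alpha_r$.

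If $z\ne z'$ in $Z$ and $j$ is the largest index at which they differ, then $|z-z'|/\alpha_j\in[30/31,32/31]$. Consequently
$$(z-z')^2-\alpha_1^2\in[2^{b_j},2^{b_j+1}). \tag{7}$$

Let $h=\lfloor(d-1)/3\rfloor\ge d/6$. Reserve the first coordinate of $\mathbb R^d$, and $h$ further disjoint blocks of three coordinates. Let $y$ be a uniform sign and $x=ya$, so that the margin is $\langle w,a\rangle$.

- Under $P_0$, the vector $a$ is supported on the first coordinate, which has law $\nu$.
- Under $P_1$, it is uniform over the $hu$ atoms obtained by placing $(1,z,z^2)$, with $z\in Z$, in one block.

The vectors in $\mathcal W$ have first coordinate one, and zeros in any unused coordinates. In each block they represent either the constant polynomial $\alpha_1^2$, or the polynomial $z\mapsto(z-z')^2-\alpha_1^2$ for some $z'\in Z$. By (7), the second choice errs on exactly one atom of the block, and part 1 holds. Making the first choice in every block separates the data.

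*Choice of masses.* Put $\ell=\lfloor k/h\rfloor$ and $\beta=\frac18\log(2u)\ge J/120$. Let $g>0$ solve $g^2=\beta(\ell+g)$, and give each atom probability $\lambda/n$, where $\lambda=\ell+g$. Then $g\ge\beta$ and $\lambda\le2(\ell+\beta)$, so
$$n\pi=hu\lambda\le r2^r(k+d)\le2^{(J+1)/2}(k+d)\le n/2 .$$

*Under-sampled atoms.* Let $p$ be the probability that a given atom is drawn at most $\ell$ times. Under $\mathrm{Bin}(n,\ell/n)$, the same event has probability at least $1/2$, by (F5). The data processing inequality, and the bound of relative entropy by $\chi^2$-divergence for each trial, give
$$\tfrac12\log\tfrac1p-\log2\le\mathrm{KL}\big(\mathrm{Bin}(n,\ell/n)\,\|\,\mathrm{Bin}(n,\lambda/n)\big)\le\frac{g^2}{\lambda(1-\lambda/n)}\le2\beta .$$
Hence $p\ge1/(4\sqrt{2u})$. By negative association, each block contains such an atom with probability at least $1-e^{-up}\ge1/7$. The fraction of blocks that do so lies in $[0,1]$ and has mean at least $1/7$. It is therefore at least $1/14$ with probability at least $1/14$.

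On this event, choose $w\in\mathcal W$ that errs on one such atom in each of these blocks, and nowhere else. It makes at most $h\ell\le k$ training errors, and
$$n\big(R(w)-\widehat R(w)\big)\ge gh/14.$$
Finally, $g^2\ge\beta(\ell+\beta)\ge c\beta(\ell+1)\ge c\beta k/h$. Together with $g\ge\beta$, this gives $gh\ge c(\sqrt{kdJ}+dJ)$. ∎

**Proof of Corollary 7.** The function $\rho$ is even and increasing on $(0,\infty)$. So each training error contributes at least one to $n\overline Q(w)$.

Direct differentiation shows that $\rho(u)/u^2$ is decreasing on $(0,\infty)$, and therefore $\rho(u/3)\ge\rho(u)/9$. Each margin outside the octave $[2\gamma/3,4\gamma/3]$ thus contributes at least $1/9$. There are at most $9n\overline Q(w)$ such margins, which gives the bound on $J_k(w)$.

For (2), put $\Lambda_0=d+\log(1/\delta)$. Apply Theorem 3 with $k_l=2^l\Lambda_0/\epsilon^2$ and failure probability $2^{-l-1}\delta$, for every $l\ge0$. Given $w,s,\gamma$, take the least $l$ with $9n\overline Q(w)\le k_l$. Then $w$ makes at most $k_l$ errors and $J_{k_l}(w)=1$. Since $\Lambda_0+l\le\epsilon^2k_l$, we get
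$$n|R(w)-\widehat R(w)|\le C\epsilon k_l\le C\epsilon\big(18n\overline Q(w)+\Lambda_0/\epsilon^2\big).$$
Replacing $\epsilon$ by a small constant multiple of itself gives (2). ∎

**Proof of Proposition 9.** Suppose $\varphi(u)\to\infty$. The set $\{\varphi\le1/2\}$ is a closed interval that is bounded above, contains a positive number and omits zero. It is therefore covered by finitely many octaves, say $J_\varphi$. At most $2\sum_i\varphi(m_i(w))$ margins lie outside this interval, and they include all training errors. The last paragraph of the preceding proof, with $\epsilon=1$ and octave number at most $J_\varphi$, gives property 2.

Otherwise, convexity forces $\varphi$ to be non-increasing, and so $\varphi(u)\to0$ as $u\to+\infty$. Apply Theorem 5 with $d=4$, $k=0$ and $J=\lfloor\log_2(n/8)\rfloor$, for large $n$. With probability at least $1/14$, some $w$ has only positive training margins and $R(w)\ge c\log(n)/n$. Multiplying $w$ by a large number leaves $R(w)$ unchanged and sends its empirical loss to zero. This contradicts property 2 with $\delta=1/20$ as $n\to\infty$. ∎
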